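# Arellano–Bond Estimation under Unrestricted Feedback and the Distance from Martingales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Arellano–Bond estimator combines of order $T^2$ moment conditions. We ask when its instruments can be learned if the dynamics of the regressors and the panel length $T$ are unrestricted. We assume $N$ i.i.d. units, martingale difference errors with conditional variance at most $\sigma^2$, and fourth-moment bounds. Identification strength is measured by $\delta$, the root mean square distance from the regressor to the nearest process with uncorrelated increments. Consider one regressor with variance at most one, whose path has linear combinations of bounded kurtosis. If $N\delta^2/\log\min(N,T)\to\infty$, a suitably tuned convex program yields an asymptotically normal estimator with variance at most $(1+o(1))\sigma^2/(NT\delta^2)$. If the ratio tends to zero as $N,T\to\infty$, no estimator attains even this rate uniformly over feedback processes. In this worst-case sense, the moment conditions cost as much as $\log\min(N,T)$ instruments. For a fixed number of regressors, the same rate holds above a polylogarithmic threshold. When the distance stays away from zero, the kurtosis condition can be dropped, and the variance is asymptotically no larger than the worst oracle variance in a vanishing neighborhood of the true design.

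## 1. Introduction

Panel data allow a researcher to control for permanent differences between units. Often the regressors also react to past outcomes, as when governments adopt policies after bad shocks. The standard treatment of such feedback removes the unit effects and uses lagged regressors as instruments (Holtz-Eakin, Newey and Rosen, 1988; Arellano and Bond, 1991; Arellano and Bover, 1995). The resulting Arellano–Bond estimator (AB) has two weaknesses. Its many instruments cause bias in long panels (Alvarez and Arellano, 2003), and they are weak when the regressors are persistent (Blundell and Bond, 1998).

Chernozhukov, Fernández-Val, Huang and Wang (2024), henceforth CFHW, address the first weakness by fitting a LASSO in each period. They assume trend-stationary and weakly dependent regressors, summable feedback, an approximately sparse first stage and strong identification. They leave weak identification open, and conjecture that Anderson–Rubin methods can be adapted to their setting. Their work raises a basic question: how costly is it to learn the AB instruments when nothing is assumed about the dynamics?

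We answer this question in terms of the distance $\delta$ from the regressor to the nearest wide-sense martingale. The AB moment conditions remove the martingale part of the regressor along with the unit effect. Martingale paths are well approximated in few dimensions, however large $T$ is, and this fact takes the place of sparsity. Our estimator fits the first stage against an adversary who may slightly move the regressor paths, and then runs an instrumental variable regression on other units.

Several methods control the bias of AB in long panels by selecting instruments, regularizing, or using few instruments (Okui, 2009; Hayakawa, 2009; Carrasco and Nayihouba, 2024; Phillips, 2026). Their guarantees assume strong identification and restrict temporal dependence. Bun and Kleibergen (2022) and Andrews, Li and Zheng (2026) give identification-robust inference for fixed $T$. Mikusheva, Sølvsten and Jing (2026) do so with an internal instrument fixed in advance. In cross sections, the known-instrument variance is recovered when the concentration parameter dominates the number of instruments (Bekker, 1994; Newey and Windmeijer, 2009), and Mikusheva and Sun (2022) locate the threshold for consistent testing. We know of no corresponding threshold for the AB moment conditions with unrestricted dynamics.

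We make three contributions. All assume i.i.d. units, martingale difference errors, fourth-moment bounds and a fixed number of regressors, here scaled to have variance at most one.

First, for one regressor whose path has bounded kurtosis, we find the threshold. The variance $\sigma^2/(NT\delta^2)$ is attainable when $N\delta^2\gg\log(N\wedge T)$. Its order is unattainable when $N\delta^2\ll\log(N\wedge T)\to\infty$ (Theorems 3.2 and 3.3). The associated Anderson–Rubin test is valid for every $\delta\ge0$.

Second, we show that the usual measure of strength cannot play this role. When $T\ge3(N+1)$, the oracle AB instruments can be strong while every estimator has worst-case error of order at least $T^{-1/2}$ (Proposition 3.1).

Third, we treat several regressors (Theorem 3.5). If every linear combination of them stays away from martingales, we match the worst oracle variance in a vanishing neighborhood of the true design, with no kurtosis condition. With that condition, the rate $1/(\delta\sqrt{NT})$ persists down to $N\delta^2=\log^9N$.

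The upper bounds allow lagged outcomes as regressors. The lower bounds concern unrestricted feedback and need not hold within a parametric autoregression. Unlike CFHW, we do not treat a growing number of covariates.

Several tools are borrowed. Adversarial perturbation at a quadratic price comes from distributionally robust optimization (Sinha, Namkoong and Duchi, 2018; Shafieezadeh-Abadeh et al., 2018), which Qu and Kwon (2024) apply to instrumental variables in a different way. Blanchet et al. (2024) study projections onto martingales in an adapted Wasserstein distance. Sample splitting follows Angrist and Krueger (1995) and, for the Anderson–Rubin test, Dufour and Jasiak (2001).

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm and $|\cdot|_{\rm op}$ for the operator norm. For random vectors, $\langle x,y\rangle=\mathrm E\,x^\top y$ and $\|x\|^2=\mathrm E|x|^2$. We set $\ell=\log(N\wedge T)$. Limits are taken as $N\to\infty$ along arbitrary sequences of $T\ge2$ and of distributions, so the results are uniform. Constants in $\lesssim$ and $\asymp$ depend only on the fixed numbers $d$ and $\kappa$ below.

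**Outline.** Section 2 defines the model and estimators, Section 3 states the theorems, and Section 4 concludes. The Appendix contains all proofs.

## 2. Model and Estimators

### 2.1 Basic Model

We observe

$$Y_{it}=\alpha_i+\gamma_t+X_{it}^\top\theta+\varepsilon_{it},\qquad i\le N,\quad t\le T,\tag{2.1}$$

where $X_{it}\in\mathbb R^d$ is predetermined and the effects are unrestricted. The basic model has $d=1$, but we set up the notation for any $d$.

For a generic unit, let $x=T^{-1/2}(X_{it}-\mathrm EX_{it})_{t\le T}\in\mathbb R^{dT}$. We call its covariance $\Sigma$ the *design*. Write $\mathbf x$ for $x$ arranged as a $T\times d$ matrix, and $x^a=\mathbf xa$ for a unit vector $a$.

An *instrument* is a vector $w=Bx\in\mathbb R^T$ such that $w_t$ depends only on $x_1,\dots,x_t$ and $\mathbf 1^\top B=0$. The conditions $\mathrm E\,w^\top\varepsilon_i=0$ are the linear combinations of the AB moment conditions. Define the $d\times d$ matrix $Q=Q(\Sigma)$ by

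$$a^\top Qa=\max_{w}\{2\langle w,x^a\rangle-\|w\|^2\}.\tag{2.2}$$

This is the squared norm of the projection of $x^a$ on the instruments. The projections are the oracle AB instruments, which give variance $\sigma^2Q^{-1}/(NT)$ under homoskedasticity. Up to conditioning on the effects, the matrix $Q$ of CFHW is the limit of this one.

A *martingale* will mean a centered scalar process $m$ whose increments $m_t-m_{t-1}$, with $m_0=0$, are uncorrelated. Define

$$\delta(a)=\min_m\|x^a-m\|,\qquad \delta=\min_{|a|=1}\delta(a),\tag{2.3}$$

where $m$ ranges over all martingales defined jointly with $x$.

Let $\operatorname{dist}(\Sigma,\Sigma')$ be the smallest value of $\|x-x'\|$ over centered vectors with covariances $\Sigma$ and $\Sigma'$. This is the Bures–Wasserstein metric (Bhatia, Jain and Lim, 2019). The information that survives all perturbations of size $R$ is

$$q_R(a)=\inf\{a^\top Q(\Sigma')a:\operatorname{dist}(\Sigma,\Sigma')\le R\}.$$

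Lemma A.1 gives

$$\sqrt{q_R(a)}\ge\delta(a)-R.\tag{2.4}$$

In particular, $a^\top Qa\ge\delta(a)^2$. If $d=1$ and the regressor is a Gaussian martingale, Lemma A.5 produces two observationally equivalent values of $\theta$. So $\delta$ measures the distance to a failure of identification.

The estimator uses blocks of time that shrink toward the end of the panel. For an integer $K\ge3$, let $T_0=T-\lfloor T/K\rfloor$, $t_0=0$ and

$$t_k=\min\{T_0,\ t_{k-1}+\lceil(T-t_{k-1})/K\rceil\},$$

until $t_p=T_0$. Let $P$ be the $T\times T$ projection that averages within each block $(t_{k-1},t_k]$ and within $(T_0,T]$, and let $H=I-P$.

Write $x^\circ$ for $x$ with the periods after $T_0$ set to zero. We identify such paths with vectors in $\mathbb R^{dT_0}$ and define $J_a$ by $J_az=z^a$. Let $S=\operatorname{Cov}(x^\circ)$.

**Definition 2.1 (AB-W).** Fix $\lambda\ge4$, $\tau>0$ and a training size $n$. The Wasserstein AB estimator has two steps.

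1. Form the differences $x_{(l)}=(2T)^{-1/2}(X_{2l,t}-X_{2l-1,t})_{t\le T}$ for $l\le n$, and set $\widehat S=n^{-1}\sum_lx_{(l)}^\circ x_{(l)}^{\circ\top}$. Let
$$A(B)=J_a^\top PJ_a-(J_a-B)^\top(J_a-B).$$
Among $T\times dT_0$ instrument matrices $B$ with $\lambda I+A(B)\succ0$, let $\widehat B_a$ minimize
$$\operatorname{tr}\big[\{\lambda I+A(B)\}^{-1}(\widehat S+\tau I)\big].\tag{2.5}$$
The learned instrument is $w_a=\widehat B_ax^\circ$.

2. On the $N_1$ unused units, subtract cross-sectional means to obtain $\widetilde Y_i\in\mathbb R^T$ and $\widetilde X_i\in\mathbb R^{T\times d}$. Let $W_i\in\mathbb R^{T\times d}$ contain $d$ learned instruments evaluated at $\widetilde X_i$. With $g_i(\vartheta)=W_i^\top(\widetilde Y_i-\widetilde X_i\vartheta)$ and $D=\sum_iW_i^\top\widetilde X_i$, set
$$\widehat\theta=D^{-1}\sum_iW_i^\top\widetilde Y_i,\qquad \widehat V=D^{-1}\sum_ig_i(\widehat\theta)g_i(\widehat\theta)^\top D^{-\top}.$$

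For $d=1$, we take $a=1$ and

$$\tau=(np)^{-1/2}\{\operatorname{tr}(J_1^\top HJ_1\widehat S)+\operatorname{tr}(\widehat S)/n\},\tag{2.6}$$

with $\widehat B_1=0$ if this is zero. The Anderson–Rubin statistic is $\mathrm{AR}(\vartheta)=\{\sum_ig_i(\vartheta)\}^2/\sum_ig_i(\vartheta)^2$, with $0/0=0$.

**Remark 2.1 (The Adversary).** We have $z^\top A(B)z=|Pz^a|^2-|z^a-Bz|^2$ and

$$\min_z\{z^\top Az+\lambda|z-y|^2\}=\lambda|y|^2-\lambda^2y^\top(\lambda I+A)^{-1}y,\tag{2.7}$$

with minimizer $z=\lambda(\lambda I+A)^{-1}y$. So (2.5) maximizes the first-stage fit after an adversary moves each path at price $\lambda$. The program is convex because $A(B)$ is matrix concave. A minimizer exists because the feasible set is bounded and contains $B=0$, and the objective diverges at its boundary. The constraint gives $|\widehat B_a|_{\rm op}\le1+\sqrt{1+\lambda}$. ∎

**Remark 2.2 (Levels).** Since $\alpha_i$ is unrestricted, one may first replace $X_{it}$ by $X_{it}-X_{i1}$. This removes large unit effects from the regressors. ∎

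### 2.2 General Model with Several Regressors

Step 1 gives one instrument for each direction $a$. We use two ways of reducing these to $d$ instruments.

**Definition 2.2 (Pooled AB-W).** Take a $1/\lambda$-net of the unit sphere with at most $(3\lambda)^d$ points. Let $\mathbf z$ have columns $w_a$ for $a$ in the net. Use the instruments $\mathbf z\widehat\Pi$, where $\widehat\Pi$ is the sample analog, computed from $n$ fresh differences, of

$$\Pi=(\mathrm E\,\mathbf z^\top\mathbf z+I/\lambda)^{-1}\mathrm E\,\mathbf z^\top\mathbf x.$$

The second construction adapts the barycentric spanner algorithm of Awerbuch and Kleinberg (2008).

**Definition 2.3 (Exchange AB-W).** Start with $d$ empty slots, labeled by the columns $h_1,\dots,h_d$ of $N^{-1/2}I$. Cycle through the slots. A round at slot $j$ has three parts.

1. Take a unit vector $a$ orthogonal to the other labels. Apply the one-regressor version of step 1 to $x^a$, using $n$ fresh differences, to obtain $w$.
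2. Compute the sample analog $\widehat h$ of $\mathrm E\,\mathbf x^\top w/\|w\|$ from $n$ further differences.
3. If $|a^\top\widehat h|>2|a^\top h_j|$, put $w$ in slot $j$ with label $\widehat h$.

Stop after a full cycle with no exchange, or after $\lceil3d^2\log_2N\rceil$ rounds. Use the instruments in the slots in step 2.

## 3. Main Theorems

Let $\mathcal F_{it}$ be generated by $X_{i1},\dots,X_{it}$ and $\varepsilon_{i1},\dots,\varepsilon_{i,t-1}$. Fix $\kappa\ge3$.

**Assumption 3.1 (Data Generating Process).** The paths $(X_{it},\varepsilon_{it})_{t\le T}$ are i.i.d. over $i$. For all $t$,

$$\mathrm E(\varepsilon_{it}\mid\mathcal F_{it})=0,\qquad \sigma^2/\kappa\le\mathrm E(\varepsilon_{it}^2\mid\mathcal F_{it})\le\sigma^2,\qquad \mathrm E(\varepsilon_{it}^4\mid\mathcal F_{it})\le\kappa\sigma^4,$$

$$\mathrm E|X_{it}-\mathrm EX_{it}|^2\le v,\qquad \mathrm E|X_{it}-\mathrm EX_{it}|^4\le\kappa v^2.$$

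**Assumption 3.2 (Kurtosis).** For all $u\in\mathbb R^{dT}$, $\mathrm E(u^\top x)^4\le\kappa\{\mathrm E(u^\top x)^2\}^2$.

Assumption 3.2 is imposed only where stated. It holds for every linear function of independent shocks with kurtosis at most $\kappa$, whatever the coefficients. The following examples are verified in Appendix A.2.

**Example 3.1 (Stationary Regressors).** Let $X_{it}$ be the sum of a unit effect, a time effect and a fixed covariance-stationary process. Suppose that this process has variance $\Omega_X$ and autocovariances tending to zero at any speed. As $T\to\infty$, both $\delta(a)^2$ and $a^\top Qa$ tend to $a^\top\Omega_Xa$.

**Example 3.2 (Staggered Adoption).** Let $X_{it}$ indicate that unit $i$ has adopted a permanent policy by time $t$. Let $F_1,F_2,F_3$ be the average shares of adopters over the first three consecutive sets of $\lfloor T/3\rfloor\ge1$ periods. Then $\delta\gtrsim F_1(F_3-F_2)$, however adoption responds to past outcomes.

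**Example 3.3 (Near Unit Root).** Take a stationary panel AR(1) with i.i.d. errors, $T\ge6$ and $\theta=1-c/T$, where $0<c\le1$. For $X_{it}=Y_{i,t-1}-Y_{i0}$, we may take $v=2\sigma^2T$, and $\delta^2/v\gtrsim c^2$.

### 3.1 Basic Model: Strength of Step 1

The first result is deterministic and holds for any $d$. Expectations in it hold the training sample fixed. Put $\eta=\mathbf 1\{T\ge K\}/(K-1)$ and

$$r=\operatorname{dist}(S+\tau I,\widehat S+\tau I),\qquad \omega^2=r^2+p\tau+v\eta.$$

**Theorem 3.1 (Oracle Inequality).** Under Assumption 3.1, for every unit vector $a$ and every $R>0$,

$$2\langle w_a,x^a\rangle-\|w_a\|^2\ \ge\ \min\Big\{\big(\sqrt{q_R(a)}-2R\big)_+^2,\ \frac{\lambda R^2}8\Big\}-3\lambda\omega^2-2\omega\|w_a\|.$$

Thus the learned instrument is nearly as good as the oracle instrument of a nearby design. The next lemma bounds the error.

**Lemma 3.1 (First-Step Error).** Let Assumption 3.1 hold.

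(i) For nonrandom $\tau$, $\mathrm Er^2\lesssim v^2/(n\tau)$.

(ii) Let $d=1$, $p\le n$ and $S\neq0$, let Assumption 3.2 hold, and use (2.6). On an event $\mathcal E$ of probability at least $1-4\kappa/n$ we have $\tau>0$, and

$$\mathrm E(\omega^2\mathbf 1_{\mathcal E})\lesssim\delta^2\sqrt{p/n}+v\log(2p)/n+v\eta.$$

### 3.2 Basic Model: Inference in Step 2

**Theorem 3.2 (Inference with One Regressor).** Let $d=1$ and let Assumptions 3.1–3.2 hold. Take $\lambda\to\infty$ with $\lambda=O(\log N)$, $n=\lfloor N/\lambda\rfloor$, $K=\lfloor n/(\lambda^4\log n)\rfloor$ and $\tau$ from (2.6).

(i) For any $\delta\ge0$, $\limsup \mathrm P\{\mathrm{AR}(\theta)>\chi^2_{1,1-\alpha}\}\le\alpha$.

(ii) If $N\delta^2/(v\ell\lambda^6)\to\infty$, then

$$\frac{\widehat\theta-\theta}{\widehat V^{1/2}}\ \Rightarrow\ \mathrm N(0,1),\qquad \widehat V\le(1+o_P(1))\frac{\sigma^2}{NT\delta^2}.$$

Whenever $N\delta^2/(v\ell)\to\infty$, a sufficiently slow $\lambda$ satisfies the condition in (ii). The single choice $\lambda\asymp\log\log N$ covers all cases with $N\delta^2/v\gg\ell(\log\log N)^6$. In Example 3.3, a suitable $\lambda$ exists as soon as $NT^2(1-\theta)^2/\ell\to\infty$.

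### 3.3 Lower Bounds

In a *Gaussian panel*, $\gamma_t=0$, the triples $(X_i,\alpha_i,\varepsilon_i)$ are i.i.d. and jointly normal, and $\varepsilon_{it}\sim\mathrm N(0,\sigma^2)$ is independent of $(\alpha_i,\mathcal F_{it})$. Such panels satisfy both assumptions when their variances are bounded by $v$. The bounds below hold with $\sigma$ known. They therefore also cover likelihood methods and the quadratic moment conditions of Ahn and Schmidt (1995).

**Theorem 3.3 (Necessity of the Logarithm).** Let $\mathcal P$ consist of the Gaussian panels with $d=1$, $\max_t\operatorname{Var}X_{it}\le v$ and $\delta\ge\delta_0>0$. If $\ell\to\infty$ and $N\delta_0^2/(v\ell)\to0$, then for every sequence of estimators $\widetilde\theta$ and every fixed $u>0$,

$$\liminf\ \sup_{\mathcal P}\ \mathrm P\Big(|\widetilde\theta-\theta|\ge\frac{u\sigma}{\delta_0\sqrt{NT}}\Big)\ge\frac12.$$

By Lemma A.4, an oracle who knows $\Sigma$ attains the rate $\sigma/(\delta_0\sqrt{NT})$ whenever $N\delta_0^2/v\to\infty$. In the range $1\ll N\delta_0^2/v\ll\ell$, the loss therefore comes from having to learn the instruments.

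Next we show that knowledge of the design does not allow an improvement on the oracle AB variance.

**Theorem 3.4 (Power Bound).** Consider designs with $\max_t\mathrm E|X_{it}-\mathrm EX_{it}|^2\le v$ and $N\operatorname{eig}_{\min}(Q)/(v\ell)\to\infty$. Fix $c\ne0$ and $u>0$. There are two Gaussian panels with design $\Sigma$, one with $c^\top\theta=0$ and one with

$$c^\top\theta=u\sigma\{c^\top Q^{-1}c/(NT)\}^{1/2},$$

such that every test with asymptotic level $\alpha$ under the first has asymptotic power at most $\Phi(u+\Phi^{-1}(\alpha))$ under the second.

**Remark 3.1 (The Constant).** For every $T\ge2$ and $\delta_0^2\le v/5$, the class $\mathcal P$ contains a design with $Q=\delta^2=\delta_0^2$; see Appendix A.2. So the constant in Theorem 3.2(ii) cannot be improved over $\mathcal P$. ∎

One might hope to replace $\delta^2$ by the larger quantity $Q$ throughout Theorem 3.2. This is impossible.

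**Proposition 3.1 (Strong Instruments Can Be Hidden).** Let $d=1$ and $T\ge3(N+1)$. Every estimator satisfies

$$\sup\ \mathrm P\{|\widetilde\theta-\theta|\ge\sigma/(2\sqrt T)\}\ge1/2,$$

where the supremum is over Gaussian panels with $\max_t\operatorname{Var}X_{it}\le1$ and $Q\ge1/16$.

The obstruction resembles the one Verzelen and Gassiat (2018) found for estimating explained variance with an unknown design covariance.

### 3.4 General Model

**Theorem 3.5 (Several Regressors).** Let Assumption 3.1 hold with $v=1$, and fix $c\neq0$. In each case below, $c^\top(\widehat\theta-\theta)/(c^\top\widehat Vc)^{1/2}\Rightarrow\mathrm N(0,1)$.

(i) Use pooled AB-W with $\lambda\to\infty$, $\lambda=O(\log N)$, $n=\lfloor N/\lambda\rfloor$, $K=\lfloor N^{1/3}\rfloor$ and $\tau=N^{-2/3}$. Let $R=\sqrt{8/\lambda}$, and suppose that $\liminf\min_{|a|=1}q_R(a)>0$. Then

$$NT\,c^\top\widehat Vc\le(1+o_P(1))\,\sigma^2\sup_{\operatorname{dist}(\Sigma,\Sigma')\le R}c^\top Q(\Sigma')^{-1}c.$$

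(ii) Use exchange AB-W with $\lambda=800$, $n=\lfloor N/\log^2N\rfloor$ and $K=\lfloor N/\log^7N\rfloor$. Suppose that Assumption 3.2 holds and $N\delta^2\ge\log^9N$. Then

$$|\widehat V|_{\rm op}\le(1+o_P(1))\,\frac{49d^2\sigma^2}{NT\delta^2}.$$

By (2.4), the condition in (i) holds if $\liminf\delta>0$. It thus covers Example 3.2 when $F_1(F_3-F_2)$ stays away from zero. In Example 3.1 with $\Omega_X$ nonsingular, the supremum tends to $c^\top\Omega_X^{-1}c$, so the power bound of Theorem 3.4 is attained. For a stationary homoskedastic AR(1), this gives the variance $1-\theta^2$ of Hahn and Kuersteiner (2002).

## 4. Concluding Remarks

Under our sampling and moment conditions, distance from martingales can replace sparsity, stationarity and restrictions on $T/N$ in the analysis of AB. For one regressor with bounded kurtosis, the worst-case cost of learning the instruments is logarithmic, and the logarithm is necessary.

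We have not determined the minimax rate below the threshold, or the exact threshold for several regressors. We also report no simulations. The tuning rules were chosen for the proofs and would need calibration before use in applications.

## Appendix A. Technical Proofs

### A.1 Auxiliary Results

**Lemma A.1 (Martingale Duality).** Let $\mathbb L_t$ be linear projection on the coordinates of $x_1,\dots,x_t$, with $\mathbb L_0=0$. Put

$$\xi_t=(\mathbb L_t-\mathbb L_{t-1})\mathbf 1^\top x^a,\qquad m_t=\sum_{s\le t}\frac{\xi_s}{T-s+1}.$$

Then

$$a^\top Qa=\|x^a-m\|^2=\|x^a\|^2-\|m\|^2,\qquad \|m\|^2=\sum_t\frac{\mathrm E\xi_t^2}{T-t+1}.$$

Moreover, $a^\top Qa\le\|x^a-m'\|^2$ for every $m'$ whose $t$-th increment is uncorrelated with $x_1,\dots,x_{t-1}$.

*Proof.* For any instrument $w$,

$$\langle w,m'\rangle=\sum_t\mathrm E\Big[(m'_t-m'_{t-1})\sum_{s\ge t}w_s\Big]=-\sum_t\mathrm E\Big[(m'_t-m'_{t-1})\sum_{s<t}w_s\Big]=0.$$

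So $x^a$ and $x^a-m'$ have the same projection on the instruments, which gives the inequality.

The process $m$ is one such $m'$. Also, $x^a-m$ is linear, adapted and sums to zero almost surely. It is therefore an instrument, once its last coordinate is written as minus the sum of the others. Hence it equals the projection. The last identity holds because the $\xi_t$ are uncorrelated. ∎

Applying the lemma to any $x'$ with $\|x-x'\|\le R$ and using the triangle inequality proves (2.4).

**Lemma A.2 (Blocks).** We have $p\le T\wedge(1+K\log K)$ and $\|x-x^\circ\|^2\le v\eta$. For $t\in(t_{k-1},t_k]$,

$$T-t_{k-1}\le(1+\eta)(T-t+1),\qquad t_k-t_{k-1}-1\le\eta(T-t+1).\tag{A.1}$$

If $d=1$ and $\varrho_1\ge\varrho_2\ge\cdots$ are the eigenvalues of $S$, then

$$\|Hx^\circ\|\le\delta+\sqrt{v\eta},\qquad \sum_{k>j}\varrho_k\le2\delta^2+8v/j\quad(j\ge1).\tag{A.2}$$

*Proof.* If $T<K$, then $T_0=T$ and all blocks are single periods, so the claims through (A.1) are immediate. Otherwise, $t_k-t_{k-1}-1<(T-t_{k-1})/K$ gives (A.1). The bound on $p$ follows from $T/K<T-t_{p-1}\le T(1-1/K)^{p-1}$. Finally, $\|x-x^\circ\|^2\le v\lfloor T/K\rfloor/T$.

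For (A.2), take a nearest martingale $m$. Its multiples are martingales, so $\|m\|\le\|x\|\le\sqrt v$. Approximating $m$ by its first value on each block and using (A.1) gives

$$\|Hm^\circ\|^2\le\eta\sum_t(T-t+1)\mathrm E(m_t-m_{t-1})^2=\eta\|m\|^2.$$

This proves the first bound.

The sequence $\mathrm Em_t^2$ is nondecreasing. Let $t^*$ be the last $t\ge0$ with $\mathrm Em_t^2\le4v/T$. For $t>t^*$, we have $\|x_t-m_t\|\ge\sqrt{v/T}\ge\|x_t\|$. So setting $m_t$ to zero after $t^*$ does not increase its distance from $x$.

Now cut $(0,t^*]$ into at most $j$ intervals of length at most $\lceil T/j\rceil$, and replace $m$ by its first value on each. The squared error is at most $(T/j)(4v/T)$. Thus $x$ is within $\delta+2\sqrt{v/j}$ of a fixed $j$-dimensional subspace, and the same is true of $x^\circ$. ∎

The next inequality is familiar in quantum information theory; compare Braunstein and Caves (1994).

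**Lemma A.3.** Let $C,C'\succ0$. In an eigenbasis of $C$, with eigenvalues $c_j$,

$$\operatorname{dist}(C,C')^2\le\sum_{j,k}\frac{2(C'-C)_{jk}^2}{c_j+c_k}.$$

*Proof.* There is a symmetric $E\succ-I$ with $(I+E)C(I+E)=C'$ and $\operatorname{dist}(C,C')^2=\operatorname{tr}(E^2C)$ (Bhatia, Jain and Lim, 2019). Then

$$\operatorname{tr}\{E(C'-C)\}=\operatorname{tr}\{E^2(2I+E)C\}\ge\operatorname{tr}(E^2C)=\tfrac12\sum_{j,k}E_{jk}^2(c_j+c_k).$$

Apply the Cauchy–Schwarz inequality to the left side with weights $(c_j+c_k)/2$. ∎

**Lemma A.4 (Second Step).** Let Assumption 3.1 hold and $N_1/N\to1$. Let $\mathbf w$ be a $T\times d$ matrix of instruments with nonrandom coefficients, such that $\mathrm E\,\mathbf w^\top\mathbf w=I$ and $\mathrm E|\mathbf w|^4\le k=o(N)$. If $d=1$, then $\mathrm{AR}(\theta)\Rightarrow\chi_1^2$.

For any $d$, let $s$ be the smallest singular value of $\Gamma=\mathrm E\,\mathbf w^\top\mathbf x$. If also $\sqrt k\,v/(Ns^2)\to0$, then the studentized $c^\top\widehat\theta$ is asymptotically standard normal, and

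$$NT\,\widehat V\preceq(1+o_P(1))\sigma^2(\Gamma^\top\Gamma)^{-1}.$$

*Proof.* Both effects cancel, so $T^{-1/2}g_i(\theta)=(\mathbf w_i-\bar{\mathbf w})^\top(\varepsilon_i-\bar\varepsilon)$. Each of the four products is a sum over $t$ of martingale differences for the pooled history. Hence $\bar{\mathbf w}^\top\varepsilon_i$ and $\mathbf w_i^\top\bar\varepsilon$ have mean square at most $d\sigma^2/N_1$, and $\bar{\mathbf w}^\top\bar\varepsilon$ has mean square at most $d\sigma^2/N_1^2$.

The variance $\Omega$ of $\mathbf w_i^\top\varepsilon_i$ lies between $\sigma^2I/\kappa$ and $\sigma^2I$. For martingale differences $\phi_t$, Rosenthal's inequality (Hall and Heyde, 1980, Theorem 2.12) states that

$$\mathrm E\Big(\sum_t\phi_t\Big)^4\lesssim\mathrm E\Big\{\sum_t\mathrm E(\phi_t^2\mid\text{past})\Big\}^2+\sum_t\mathrm E\phi_t^4.$$

It gives $\mathrm E|\mathbf w_i^\top\varepsilon_i|^4\lesssim\sigma^4k$. Note that $T^{-1/2}\sum_ig_i(\theta)=\sum_i\mathbf w_i^\top\varepsilon_i-N_1\bar{\mathbf w}^\top\bar\varepsilon$. Lyapunov's theorem and Chebyshev's inequality therefore yield

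$$(N_1T\Omega)^{-1/2}\sum_ig_i(\theta)\Rightarrow\mathrm N(0,I),\qquad \frac1{N_1T}\sum_ig_i(\theta)g_i(\theta)^\top=\Omega+o_P(\sigma^2).$$

This proves the first claim.

Next, $\mathrm E|\mathbf w|^2|x|^2\lesssim\sqrt k\,v$. Hence $D/(N_1T)=\Gamma+o_P(s)$, and its inverse is $\Gamma^{-1}(I+o_P(1))$. It follows that $T|\widehat\theta-\theta|^2=O_P(\sigma^2/(Ns^2))$ and

$$\frac1{N_1T}\sum_i|g_i(\widehat\theta)-g_i(\theta)|^2=O_P\Big(\frac{\sigma^2\sqrt k\,v}{Ns^2}\Big)=o_P(\sigma^2).$$

Substituting into the definitions of $\widehat\theta$ and $\widehat V$ completes the proof. ∎

We apply this lemma conditionally on the training data. Its normalization is harmless, because step 2 is invariant to nonsingular recombinations of the instruments.

The last lemma gives a Gaussian form of the two-root phenomenon known for quadratic moment conditions (Gørgens, Han and Xue, 2019).

**Lemma A.5 (Reflection).** Let $X$ be a centered Gaussian $T\times d$ path. Suppose the $t$-th increment of $M$ is linear in $X_1,\dots,X_t$ and independent of $X_1,\dots,X_{t-1}$. If $b^2T\,\mathrm EM_T^2\le\sigma^2/2$, then for any $\theta_0$ there are Gaussian panels with $\theta=\theta_0\pm ba$ in which

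$$Y\mid X\sim\mathrm N\big(X\theta_0\pm b(Xa-M),\ \Omega\big).$$

The covariance is the same for both signs:

$$\Omega=\sigma^2(I+\mathbf 1\mathbf 1^\top)-b^2\operatorname{Cov}(M)\succeq(\sigma^2-b^2T\,\mathrm EM_T^2)I.$$

*Proof.* Let $\psi=\pm b(M_T-M_1,\dots,M_T-M_T,-M_T)\in\mathbb R^{T+1}$. Then $\mathrm E|\psi|^2\le b^2T\,\mathrm EM_T^2<\sigma^2$. Set $(\varepsilon,\alpha)=\psi+\nu$, where $\nu\sim\mathrm N(0,\sigma^2I-\operatorname{Cov}\psi)$ is independent of $X$.

Then $(\varepsilon,\alpha)$ has covariance $\sigma^2I$, and $\varepsilon_t$ is uncorrelated with $X_1,\dots,X_t$. This defines a Gaussian panel. Finally, $\alpha\mathbf 1+\varepsilon$ equals $\mp bM$ plus a vector independent of $X$, which gives the stated mean and covariance. ∎

### A.2 Verification of the Examples

*Example 3.1.* Taking $m'$ to be the scaled and centered unit effect in Lemma A.1 gives $a^\top Qa\le a^\top\Omega_Xa$. For fixed $K$, the rank of $P$ is bounded and $H$ removes the unit effect. The covariance of the stationary part of $x^a$ has operator norm $o(1)$. Hence $\|H(x^\circ)^a\|^2\to(1-1/K)a^\top\Omega_Xa$. Apply (A.2) to $x^a$ and let $K\to\infty$.

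*Examples 3.2 and 3.3.* Let $\bar X_1,\bar X_2,\bar X_3$ be averages over three consecutive sets of $k=\lfloor T/3\rfloor$ periods. For a martingale, the first is uncorrelated with the difference of the other two. Comparing with a nearest martingale gives

$$|\operatorname{Cov}(\bar X_1,\bar X_3-\bar X_2)|\le2\sqrt2\,(T/k)\,\delta\sqrt v\le15\,\delta\sqrt v.$$

Under staggered adoption, the covariance is $-F_1(F_3-F_2)$.

In the AR(1), increments of $Y$ at lag $1\le j\le T$ have covariance $-\sigma^2\theta^{j-1}(1-\theta)/(1+\theta)\le-\sigma^2c/(2eT)$. The variables $\bar X_1$ and $\bar X_3-\bar X_2$ put nonnegative weights, totaling $(k-1)/2$ and $k$, on disjoint increments. So the left side of the display is $\gtrsim c\sigma^2T$.

*Remark 3.1.* Take $X_{it}=c\,\zeta_i\mathbf 1\{t\le k\}$, with $\zeta_i$ standard normal and $k=\lfloor T/2\rfloor$. Lemma A.1 gives $Q=c^2k(T-k)/T^2\ge2c^2/9$. Bessel's inequality for the increments of a martingale $m$ gives

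$$\langle x,m\rangle^2\le\frac{c^2}T\max_{t\le k}\frac{(k-t+1)^2}{T-t+1}\,\|m\|^2=\frac{c^2k^2}{T^2}\|m\|^2.$$

Hence $\delta^2\ge c^2k/T-c^2k^2/T^2=Q$. Choose $c$ so that $Q=\delta_0^2$.

### A.3 Proofs for Section 3.1

**Proof of Theorem 3.1.** Write $A=A(\widehat B_a)$ and $w=w_a$. Let $g$ be standard normal in $\mathbb R^{dT_0}$ and independent of $x$. Choose a centered $y$ with covariance $\widehat S+\tau I$ such that $\|y-x^\circ-\sqrt\tau g\|=r$. Put

$$z=\lambda(\lambda I+A)^{-1}y,\qquad \rho=\|z-y\|+r+\sqrt{p\tau},\qquad F=2\langle w,(x^\circ)^a\rangle-\|w\|^2.$$

*Step 1: $\widehat B_a$ is the oracle first stage for $z$.* At the optimum, the derivative of (2.5) along a change $\dot A$ is $-\lambda^{-2}\operatorname{tr}(\dot A\operatorname{Cov}z)$. The optimum is interior. So $\widehat B_a$ is a stationary point, and hence a maximizer, of the concave map $B\mapsto\mathrm E\,z^\top A(B)z$ over all instrument matrices. With $\xi_t$ and $m$ from Lemma A.1 applied to $z$,

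$$\mathrm E\,z^\top Az=\|Pz^a\|^2-\|m\|^2.$$

Compare the minimizer $z$ in (2.7) with the candidate $x^\circ+\sqrt\tau g$. Since $\operatorname{tr}A\le p$,

$$F=\|H(x^\circ)^a\|^2+\mathrm E\,x^{\circ\top}Ax^\circ\ge\|H(x^\circ)^a\|^2+\mathrm E\,z^\top Az+\lambda\|z-y\|^2-\lambda r^2-p\tau.\tag{A.3}$$

*Step 2: coarsen the martingale.* For $k\le p$ and $t\le T$, let

$$\zeta_k=\frac{1}{T-t_{k-1}}\sum_{t_{k-1}<s\le t_k}\xi_s,\qquad \bar m_t=\sum_{k:\,t_{k-1}<t}\zeta_k.$$

Then $P\bar m=\bar m$, and $\zeta_k$ is uncorrelated with $z_s$ for $s\le t_{k-1}$. Consequently,

$$\langle Pz^a,\bar m\rangle=\sum_k\mathrm E(\zeta_k\mathbf 1^\top z^a)=\sum_k(T-t_{k-1})\mathrm E\zeta_k^2=\|\bar m\|^2.$$

Thus $\|Pz^a\|^2-\|\bar m\|^2=\|Pz^a-\bar m\|^2$. By (A.1), $\|m\|^2\le(1+\eta)\|\bar m\|^2$.

Since $\|Pg^a\|^2=p$, we have $\|P(z-x^\circ)^a\|\le\rho$. So $\|\bar m\|\le\|Pz^a\|\le\sqrt v+\rho$, and $\eta\|\bar m\|^2\le2v\eta+\rho^2$. Define $\Psi\ge0$ by

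$$\Psi^2=\|H(x^\circ)^a\|^2+\|Pz^a-\bar m\|^2.$$

Using $\|z-y\|^2\ge\rho^2/2-2(r^2+p\tau)$ and $\lambda\ge4$ in (A.3), we obtain

$$F\ge\Psi^2+\lambda\rho^2/4-3\lambda(r^2+p\tau)-2v\eta.\tag{A.4}$$

*Step 3: construct a nearby design.* Let $\mathbb L$ be linear projection on $\zeta_1,\dots,\zeta_p$, applied to each coordinate. Set

$$x'=x^\circ+\mathbb L(z-x^\circ).$$

The coordinates of $g$ are orthonormal, so Bessel's inequality gives $\|\mathbb Lg\|^2\le p$. Hence $\|x'-x^\circ\|\le\rho$, and the covariance $\Sigma'$ of $x'$ is within $\rho+\sqrt{v\eta}$ of $\Sigma$.

Moreover, $\mathrm E\,\zeta_kx'_s=\mathrm E\,\zeta_kz_s=0$ for $s\le t_{k-1}$. Lemma A.1 therefore gives

$$\sqrt{a^\top Q(\Sigma')a}\le\|(x')^a-\bar m\|\le\|(x^\circ)^a-\bar m\|+\rho\le\Psi+2\rho.$$

If $\rho+\sqrt{v\eta}\le R$, it follows that $\Psi\ge\sqrt{q_R(a)}-2R$. Otherwise, $\rho^2\ge R^2/2-v\eta$. In both cases, (A.4) shows that $F$ is at least the minimum in the theorem, less $3\lambda\omega^2$. Finally, $|\langle w,(x-x^\circ)^a\rangle|\le\omega\|w\|$. ∎

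**Proof of Lemma 3.1.** Lemma A.3 gives $r^2\le|\widehat S-S|^2/\tau$, and $\mathrm E|\widehat S-S|^2\lesssim v^2/n$. This proves (i).

For (ii), the training differences satisfy Assumption 3.2, because $(\kappa+3)/2\le\kappa$. By Minkowski's inequality, each nonnegative quadratic form $f$ in one of them satisfies $\mathrm Ef^2\le\kappa(\mathrm Ef)^2$.

The expression in braces in (2.6) is an average of such forms, with mean $e_0=\|Hx^\circ\|^2+\|x^\circ\|^2/n>0$. Let $\mathcal E$ be the event that it lies within $e_0/2$ of $e_0$. Chebyshev's inequality gives the stated probability.

In an eigenbasis of $S$, $\mathrm E(\widehat S-S)_{jk}^2\le\kappa\varrho_j\varrho_k/n$. Also, $\sum_{k>p}\varrho_k\le e_0$, because $Px^\circ$ lies in a $p$-dimensional subspace. Apply Lemma A.3 and separate the pairs with $j\wedge k\le p$:

$$\mathrm E(r^2\mathbf 1_{\mathcal E})\le\frac{2\kappa}n\sum_{j,k}\frac{\varrho_j\varrho_k}{\varrho_j+\varrho_k+e_0/\sqrt{np}}\le\frac{2\kappa}n\Big\{2\sum_{j\le p}\sum_{k\ge j}\varrho_k+e_0\sqrt{np}\Big\}.$$

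By (A.2), the last double sum is $\lesssim p\delta^2+v\log(2p)$, and $e_0\le2\delta^2+2v\eta+v/n$. On $\mathcal E$, we also have $p\tau\le2e_0\sqrt{p/n}$. The claim follows from $p\le n$. ∎

### A.4 Proofs for Section 3.2

For $d=1$ and $\delta>0$, take $R=\delta\sqrt{8/\lambda}$ in Theorem 3.1 and use (2.4). Write $s=\langle w,x\rangle/\|w\|$. Since $2\|w\|(s+\omega)-\|w\|^2\le(s+\omega)^2$, we get $\|w\|>0$ and

$$s\ge\Big\{\delta^2\big(1-3\sqrt{8/\lambda}\big)_+^2-3\lambda\omega^2\Big\}^{1/2}-\omega\tag{A.5}$$

whenever the expression in braces is positive.

**Proof of Theorem 3.2.** If $\|w\|=0$, then $\mathrm{AR}(\theta)=0$. Otherwise, Assumption 3.2 allows $k=\kappa$ in Lemma A.4. This proves (i).

For (ii), Lemma A.2 gives $p\lesssim n/\lambda^4$ and $\log(2p)\lesssim\ell$. If $T<K$, then $\eta=0$. If $T\ge K$, then $\ell\asymp\log N$, so $\eta\lesssim\lambda^5\ell/N$. In particular $v\eta=o(\delta^2)$, which forces $S\neq0$ for large $N$. Lemma 3.1 now yields

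$$\frac{\lambda\omega^2}{\delta^2}=O_P\Big(\frac1\lambda+\frac{\lambda^6v\ell}{N\delta^2}\Big)=o_P(1).$$

By (A.5), $s\ge(1-o_P(1))\delta$. Lemma A.4 completes the proof. ∎

### A.5 Proofs for Section 3.3

We use the standard reduction to testing. Suppose mixtures of panels with $\theta=b$ and $\theta=-b$ are at total variation distance $\Delta$. Then any estimator errs by at least $b$, with probability at least $(1-\Delta)/2$, under some panel in the mixtures.

**Proof of Theorem 3.3.**

*Step 1: a perturbed random walk.* Let $k=\lfloor T/2\rfloor$ and $q=\lfloor(k-1)\wedge N^{1/4}\rfloor$, so that $\log q\asymp\ell$. Consider the orthonormal vectors

$$\sqrt{2/k}\,\cos\{\pi j(t-1/2)/k\},\qquad t\le k,\quad 1\le j\le q.$$

Let the $T\times q$ matrices $C_1$ and $C_2$ carry these vectors on $(0,k]$ and $(k,2k]$ respectively, with zeros elsewhere.

Let $U$ be the cumulative-sum matrix. Summing cosines shows that $U^\top C_h=F_h\operatorname{diag}(s_j)$ for $h=1,2$, where

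$$s_j=\frac1{2\sin(\pi j/2k)}\asymp\frac Tj.$$

Here $F_h$ carries the orthonormal vectors $-\sqrt{2/k}\sin\{\pi j(t-1)/k\}$ on the same half as $C_h$. Summing sines shows that column $j$ of $UF_2$ has squared norm at most $8s_j^2$.

For a lower triangular $q\times q$ matrix $G$ and $\xi\sim\mathrm N(0,I_T)$, define

$$Z=F_1^\top\xi,\qquad M=U\xi,\qquad X=M+UF_2GZ.$$

The perturbation vanishes on the first half and is determined by it. So $M$ satisfies the increment conditions of Lemma A.5. If $|G|\le1$, the increments of $X$ have covariance at most $4I$, and therefore $\operatorname{Var}X_t\le4T$.

*Step 2: its distance from martingales.* Suppose $|G|\le1$. Put

$$\Lambda=\sum_{l\le j}s_j^2G_{jl}^2,\qquad \Gamma_{jl}=G_{jl}s_j/s_l,\qquad y_h=C_h^\top X.$$

Then $y_1=\operatorname{diag}(s_j)Z$ and $y_2=\operatorname{diag}(s_j)(F_2^\top\xi+GZ)$. Since $s_j\le s_l$ for $l\le j$,

$$\mathrm E\,y_2^\top\Gamma y_1=\Lambda,\qquad \|\Gamma y_1\|^2=\Lambda,\qquad \|\Gamma^\top y_2\|^2\le2\Lambda,\qquad |\Gamma|_{\rm op}\le1.$$

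For any martingale $M'$, the vectors $C_1^\top M'$ and $C_2^\top M'$ are uncorrelated, because they involve disjoint increments. Let $e_1=\|X-M'\|$. Expanding $0=\mathrm E(C_2^\top M')^\top\Gamma(C_1^\top M')$ around $X$ gives

$$\Lambda\le(1+\sqrt2)\,e_1\sqrt\Lambda+e_1^2.$$

Hence $e_1\ge\sqrt\Lambda/3$. The regressor $X$ therefore has $\delta^2\ge\Lambda/(9T)$.

*Step 3: the prior.* For a large absolute constant $C$, let

$$\beta=\max\{CN\delta_0^2/(v\ell),\ \ell^{-1/2}\}\to0.$$

Draw the $G_{jl}$, $l\le j$, independently from $\mathrm N(0,\beta/N)$. Then

$$\bar\Lambda:=\mathrm E\Lambda=\frac\beta N\sum_jjs_j^2\asymp\frac{\beta T^2\ell}N,\qquad \frac{\operatorname{Var}\Lambda}{\bar\Lambda^2}\lesssim\ell^{-2},\qquad \mathrm E|G|^2\le\beta N^{-1/2}.$$

So $\Lambda\ge\bar\Lambda/2$ and $|G|\le1$ with probability tending to one.

Use the regressor $cX$, where $c^2=18T\delta_0^2/\bar\Lambda$. On the preceding event it has $\delta\ge\delta_0$. Its variances are at most $4Tc^2\asymp N\delta_0^2/(\beta\ell)$, which is at most $v$ when $C$ is large.

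Put $b=u\sigma/(\delta_0\sqrt{NT})$. Then $b^2T\,\mathrm E(cM_T)^2\lesssim u^2\sigma^2/(\beta\ell)=o(\sigma^2)$. For every $G$, Lemma A.5 gives panels with $\theta=\pm b$ in which

$$Y_i=\pm bc\,UF_2GZ_i+\mathrm N(0,\Omega).$$

The noise is independent of $X_i$, and $\Omega\succeq\sigma^2I/2$ does not depend on $G$.

*Step 4: the mixtures merge.* The observed regressors depend on $G$ only through the Gaussian regressions of $F_2^\top\xi_i+GZ_i$ on $Z_i$. The posterior of $G$ given all regressors is therefore Gaussian. Let $\widehat G$ be its mean.

Given the regressors, the two mixtures of outcomes are normal with means $\pm bc\,(UF_2\widehat GZ_i)_{i\le N}$. They have the same covariance, which is at least $\sigma^2I/2$. Their total variation distance $\Delta$ thus satisfies

$$\Delta^2\lesssim\frac{b^2c^2}{\sigma^2}\,\mathrm E\sum_i|UF_2\widehat GZ_i|^2.$$

Let $\mathbf Z_j$ be the $N\times j$ matrix of the first $j$ coordinates of the $Z_i$, and let $L_j=(\beta/N)\mathbf Z_j\mathbf Z_j^\top$. Given the $Z_i$, the vectors $((\widehat GZ_i)_j)_{i\le N}$ are centered and independent over $j$, with covariance $L_j^2(I+L_j)^{-1}$. The Wishart moment formula gives

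$$\mathrm E\operatorname{tr}L_j^2=(\beta/N)^2Nj(N+j+1)\le3\beta^2j.$$

Hence

$$\mathrm E\sum_i|UF_2\widehat GZ_i|^2\le24\beta^2\sum_jjs_j^2=24\beta N\bar\Lambda,$$

and $\Delta^2\lesssim u^2\beta\to0$. Conditioning the prior on the event of Step 3 changes each mixture by $o(1)$ and places its support in $\mathcal P$. ∎

**Proof of Theorem 3.4.** Let $a=Q^{-1}c/|Q^{-1}c|$, and take $m$ and $\xi_t$ from Lemma A.1. We have

$$\sum_{s\ge t}\mathrm E\xi_s^2\le\mathrm E\Big(\sum_{s\ge t}x_s^a\Big)^2\le(T-t+1)^2v/T.$$

So the periods with $2^j\le T-t+1<2^{j+1}$ contribute at most $4v/T$ to $\mathrm Em_T^2$ and at most $2^{j+2}v/T$ to $\|m\|^2$.

Delete the increments in the ranges with $2^{j+1}\le T/N$, multiply by $\sqrt T$, and call the result $M$. The deleted part of $m$ has squared norm at most $4v/N$, and $O(\ell)$ ranges remain. For the Gaussian regressor $X=\sqrt T\,\mathbf x$, it follows that

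$$\mathrm EM_T^2\lesssim v\ell,\qquad \|Xa-M\|^2=(1+o(1))\,T\,a^\top Qa.$$

Apply Lemma A.5 with $b=u\sigma/(2\sqrt{NT\,a^\top Qa})$ and $\theta_0=ba$. The two values of $c^\top\theta$ are those in the theorem, and $\Omega\succeq(1-o(1))\sigma^2I$.

The regressors have the same law under both panels. Given them, the problem is a Gaussian shift of squared length at most

$$(1+o(1))\frac{4b^2}{\sigma^2}\sum_i|X_ia-M_i|^2=u^2+o_P(1).$$

By the Neyman–Pearson lemma, a test of conditional size $\alpha'$ has conditional power at most $\Phi(u+\Phi^{-1}(\alpha'))+o_P(1)$. The first term is concave in $\alpha'$, so Jensen's inequality gives the claim. ∎

**Proof of Proposition 3.1.** Let $k=\lfloor T/3\rfloor\ge N+1$, let $0<h\le1$, and let $\pi\in\mathbb R^k$ be a unit vector. Draw independent $Z\sim\mathrm N(0,I-\pi\pi^\top)$ and $\zeta_1,\zeta_2\sim\mathrm N(0,1/2)$. Set

$$(X_t)_{t\le k}=h(Z+h\zeta_1\pi),\qquad X_t=0\quad(k<t\le2k),\qquad X_t=\zeta_1+\zeta_2\quad(t>2k).$$

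The first segment reveals $\zeta_1$. So the process equal to $-\zeta_1$ on $(k,2k]$, to $\zeta_1$ on $(2k,3k]$ and to zero elsewhere is an instrument. It gives $Q\ge k/(4T)\ge1/16$.

Apply Lemma A.5 with $M_t=2\zeta_2\mathbf 1\{t>2k\}$, $b=\sigma/(2\sqrt T)$ and $\theta_0=0$. Mix over a uniformly distributed $\pi$ common to all units.

Given the $\zeta$'s, the $N\times k$ matrix $\mathbf Z$ with rows $Z_i+h\zeta_{1i}\pi$ has a law invariant under right multiplication by orthogonal matrices. This law is obtained from that of $\mathbf Z\mathbf Z^\top$ by a fixed randomization. The matrix $\mathbf Z\mathbf Z^\top$ is Wishart with $k-1\ge N$ degrees of freedom, shifted by $h^2(\zeta_{1i}\zeta_{1j})_{i,j}$. The Wishart law has a density, and translation is continuous in $L^1$. Thus $\mathbf Z$ becomes independent of the $\zeta$'s in total variation as $h\to0$.

The outcome mean on the first segment also vanishes as $h\to0$. In the limit, the data consist of an independent $\mathbf Z$, the sums $\zeta_{1i}+\zeta_{2i}$, and

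$$Y_i=\pm b(\zeta_{1i}-\zeta_{2i})\,(\mathbf 1\{t>2k\})_{t\le T}+\mathrm N(0,\Omega).$$

The difference $\zeta_{1i}-\zeta_{2i}$ is symmetric and independent of the sum. The two limits therefore coincide, so $\Delta\to0$. ∎

### A.6 Proofs for Section 3.4

**Proof of Theorem 3.5(i).** Lemmas 3.1(i) and A.2 give $\lambda\omega^2=o_P(1)$, and $\omega$ does not depend on $a$. We have $q_R(a)\le1=\lambda R^2/8$ and $\|w_a\|\le1+\sqrt{1+\lambda}$. Theorem 3.1 therefore gives, uniformly over the net,

$$2\langle w_a,x^a\rangle-\|w_a\|^2\ge q_R(a)-o_P(1).$$

Condition on the first training sample, and put $G=(\mathrm E\,\mathbf x^\top\mathbf z)\Pi$. Then

$$a^\top Ga=\max_\pi\{2\langle\mathbf z\pi,x^a\rangle-\|\mathbf z\pi\|^2-|\pi|^2/\lambda\}.$$

Choosing a coordinate vector for $\pi$ shows that $a^\top Ga\ge q_R(a)-o_P(1)$ on the net. Both sides are uniformly Lipschitz in $a$, because $0\preceq G\preceq I$ and $Q(\Sigma')\preceq(1+R)^2I$. So the inequality extends uniformly to the sphere.

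The size of the net, $\lambda$ and $\mathrm E|\mathbf z|^4$ are all bounded by powers of $\log N$. Chebyshev's inequality thus gives $|\widehat\Pi-\Pi|=O_P(N^{-1/3})$. For $\mathbf w=\mathbf z\widehat\Pi$, it follows that

$$\mathrm E\,\mathbf w^\top\mathbf x=G+o_P(1),\qquad \mathrm E\,\mathbf w^\top\mathbf w\preceq G+o_P(1)I.$$

The first relation and the Cauchy–Schwarz inequality keep the eigenvalues of $\mathrm E\,\mathbf w^\top\mathbf w$ away from zero. After normalization, Lemma A.4 applies with $k$ a power of $\log N$ and $\Gamma^\top\Gamma\succeq(1-o_P(1))G$. Finally,

$$c^\top G^{-1}c=\max_{|a|=1}\frac{(a^\top c)^2}{a^\top Ga}\le(1+o_P(1))\sup_{\operatorname{dist}(\Sigma,\Sigma')\le R}\ \max_{|a|=1}\frac{(a^\top c)^2}{a^\top Q(\Sigma')a},$$

and the inner maximum equals $c^\top Q(\Sigma')^{-1}c$. ∎

**Proof of Theorem 3.5(ii).** The algorithm uses $O(N/\log N)$ units. Condition on the past of a given round, which fixes $a$.

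We have $\sqrt{p/n}\lesssim\log^{-2}N$ and $\eta\lesssim(\log^7N)/N$. Lemma 3.1(ii), applied to $x^a$, gives $\omega\le\delta(a)/200$ except with probability $O(\log^{-2}N)$. In that case, (A.5) with $\lambda=800$ shows that $h=\mathrm E\,\mathbf x^\top w/\|w\|$ satisfies $a^\top h\ge\delta/2$. Also $|h|\le1$.

By Assumption 3.2 and Chebyshev's inequality, $|\widehat h-h|\le\delta/(20d)$ except with probability $O(1/(n\delta^2))=O(\log^{-7}N)$. So both bounds hold in all rounds with probability tending to one. We work on this event.

Each exchange more than doubles the absolute determinant of the labels. This determinant starts at $N^{-d/2}$ and never exceeds $2^d$. There are thus at most $d(1+\frac12\log_2N)$ exchanges, and a full cycle without exchange occurs before the cap.

In that cycle, each label is at distance at least $\frac12(\delta/2-\delta/20)\ge\delta/5$ from the span of the others. No initial label remains, since $N^{-1/2}<\delta/5$ for large $N$. The rows of the inverse of $(h_1,\dots,h_d)$ have norm at most $5/\delta$, so this matrix has smallest singular value at least $\delta/(5\sqrt d)$.

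Replacing the labels by their population values lowers this bound by at most $\delta/(20\sqrt d)$. The instruments $w/\|w\|$ have Gram matrix at most $dI$, so orthonormalizing them loses at most a further factor $\sqrt d$. Lemma A.4 now applies with $s\ge\delta/(7d)$ and $k=\kappa d^2$. ∎
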